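# The reconstruction threshold of 3 and 4 states two-block models with tilted out-block mutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree reconstruction problem asks whether the spins far from the root of a $d$-ary tree still carry information about the root. Liu and Ning asserted that, for every $d$, the Kesten–Stigum bound is not tight for a 4 states symmetric model with two blocks. We show that this assertion fails for all large $d$, because the bound is then tight for every symmetric channel on 3 or 4 states. The assertion becomes true for every $d\ge2$, even with 3 states, after an arbitrarily small tilt of the out-block mutations that changes neither the eigenvalues nor the stationary distribution. Thus tightness for the 3 and 4 states Potts channels is unstable under perturbation, unlike tightness for the binary symmetric channel. We also determine the threshold of the tilted model exactly, to first order in the tilt.

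**Key words.** Reconstruction, Markov random fields on trees, Kesten–Stigum bound, Non-reversible channels, Phase transition

**AMS subject classifications.** 60K35, 62F15, 82B20

## 1. Introduction

### 1.1. The tree reconstruction problem

Let $P$ be an irreducible, aperiodic, doubly stochastic matrix on $\{1,\dots,q\}$. Consider the rooted tree in which every vertex has $d\ge2$ children. The root $\rho$ receives a uniform spin $\sigma_\rho$. Each child of a vertex with spin $i$ independently receives spin $j$ with probability $P_{ij}$. Write $\sigma(n)$ for the spins at level $n$, and $\sigma^i(n)$ for $\sigma(n)$ conditioned on $\sigma_\rho=i$.

**Definition 1.1.** The channel $P$ is *reconstructible* if $\limsup_n d_{TV}(\sigma^i(n),\sigma^j(n))>0$ for some $i,j$.

Let $\lambda$ be the second largest eigenvalue of $P$ in modulus. The Kesten–Stigum bound says that $d|\lambda|^2>1$ implies reconstruction [4, 9]. The bound is called tight when the converse holds.

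### 1.2. Existing results with states other than 4

The bound is tight for the binary symmetric channel [1]. Borgs, Chayes, Mossel and Roch [2] proved that this is stable: for each $d$, the bound remains tight for all binary channels of sufficiently small asymmetry. For the Potts channel $P_{ij}=\lambda\mathbf 1_{i=j}+(1-\lambda)/q$, Sly [14] proved tightness for $q=3$ and large $d$, and non-tightness for $q\ge5$.

The first examples of non-tightness are due to Mossel [8]. A fixed non-reversible channel can even have $\lambda=0$ and be reconstructible once $d$ is large [9, 5]. These examples do not concern small perturbations of a tight channel at a given degree.

### 1.3. Existing results with 4 states

Confirming predictions of [13], Mossel, Sly and Sohn [10] proved tightness for the 4 states Potts channel at large $d$. They also proved non-tightness in the antiferromagnetic case at small $d$, up to $d=24$. Two recent computer-assisted preprints treat every degree in the ferromagnetic case.

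**Theorem 1.2** ([11] for $q=3$, [12] for $q=4$). *For $q\in\{3,4\}$ and every $d\ge2$, the Potts channel with $0\le\lambda\le d^{-1/2}$ is non-reconstructible.*

All of these 4 states results use the full permutation symmetry of the channel.

### 1.4. Motivation and main result

For $t\ge0$, consider the stochastic matrices

$$
\left(\begin{array}{cc|cc}
p_0+t&p_1+t&p_2-t&p_2-t\\
p_1-t&p_0-t&p_2+t&p_2+t\\ \hline
p_2&p_2&\bar p_0&\bar p_1\\
p_2&p_2&\bar p_1&\bar p_0
\end{array}\right),
\qquad
\left(\begin{array}{cc|c}
p_0+t&p_1+t&p_2-2t\\
p_1-t&p_0-t&p_2+2t\\ \hline
p_2&p_2&1-2p_2
\end{array}\right).
\tag{1.1}
$$

The *tilt* $t$ makes states 1 and 2 leave their block at different rates. Both matrices are doubly stochastic. Their nontrivial eigenvalues do not depend on $t$: they are $\lambda_1=p_0-p_1$, $\lambda_2=p_0+p_1-2p_2$ and, for $q=4$, $\lambda_3=\bar p_0-\bar p_1$. We measure the tilt by

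$$\varepsilon=\sqrt{8d}\,t\quad(q=4),\qquad \varepsilon=\sqrt{12d}\,t\quad(q=3).$$

The case $q=4$, $t=0$ is the model of Liu and Ning [6]. Their main theorem asserts that, under the conditions $|\lambda_1|\ne|\lambda_3|$ and $0<|\lambda_2|<\max\{|\lambda_1|,|\lambda_3|\}$, for every $d$ there is reconstruction at some parameters with $d\lambda^2<1$.

**Main Theorem.** *Let $q\in\{3,4\}$.*

*(a) There is an absolute constant $c>0$ such that, for every $d\ge2$ and $t>0$, the channel (1.1) is reconstructible whenever*

$$|\sqrt d\,\lambda_k-1|\le c\min\{1,\varepsilon\}\qquad\text{for }k=1,2.$$

*(b) There is a constant $\tau_q\in(0,1]$, depending only on $q$, with the following property. Fix $d\ge2$, $\tau>0$ and, if $q=4$, fix $\lambda_3$ with $d\lambda_3^2<1$. Let $\lambda_1=\lambda_2>0$ satisfy*

$$d\lambda_1^2=1-\tau\varepsilon .$$

*For all sufficiently small $\varepsilon>0$, the channel (1.1) is reconstructible if $\tau<\tau_q$, and non-reconstructible if $\tau>\tau_q$. The constant $\tau_4\approx0.492$ is given by (5.3).*

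*(c) There is $d_0$ such that, for $d\ge d_0$, every doubly stochastic $q\times q$ channel whose second singular value is at most $d^{-1/2}$ is non-reconstructible. In particular, for $d\ge d_0$, a symmetric $q\times q$ channel is reconstructible if and only if $d\lambda^2>1$.*

Part (a) allows $|\lambda_3|<\lambda_2<\lambda_1<d^{-1/2}$. It therefore gives the conclusion sought in [6], at every degree, under an arbitrarily small tilt. It also shows that the critical ferromagnetic Potts channels on 3 and 4 states are limits of channels that are reconstructible strictly below the Kesten–Stigum bound. By [2], this cannot happen on 2 states.

Part (b) is a case of Theorem 5.1, which treats general perturbation directions. Theorem 1.2 is needed only for the non-reconstruction half of these two statements, and only when $d<d_0$.

Part (c) extends the large-degree tightness theorems of [14, 10] on regular trees to all symmetric matrices, with eigenvalues of either sign. By [10], the restriction on $d$ cannot be dropped for $q=4$. Part (c) contradicts the main theorem of [6] for $d\ge d_0$. The gap is in Section 5 of that paper. There $d\lambda_2^2$ is taken close to 1 in terms of a small constant which itself depends on $\lambda_2$, through the quantities called $N$ and $\kappa$.

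### 1.5. Structure of the paper and proof sketch

Section 2 fixes notation. Section 3 derives two recursions, one for the posterior and one for an explicit estimator. Section 4 contains the moment estimates, and Section 5 proves the Main Theorem.

Reconstruction rests on an observation of [6]: information inside a block generates, at second order, information about the block label. The tilt feeds the latter back into the former linearly. We exploit this loop by adding a quadratic control variate to the classical linear estimator [4, 9]. Its coefficients are chosen as in the design of a linear observer [7].

For non-reconstruction we follow the scheme of [14, 10], which combines a Gaussian approximation with an expansion near the uninformative posterior. We must track the whole covariance matrix of the posterior. Matrix expansions of this kind were obtained non-rigorously in [13]. The estimator and the posterior lead to the same quadratic matrix equation, which is why (b) is sharp.

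## 2. Preparation

### 2.1. Notations

For a function $f$ on $\{1,\dots,q\}$, let $\langle f\rangle=\frac1q\sum_if(i)$. Let $H=\{f:\langle f\rangle=0\}$, with inner product $f\cdot g=\langle fg\rangle$ and norm $|f|$. The operator $f\otimes g$ maps $h$ to $(g\cdot h)f$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\preceq$ for the semidefinite order. The matrix $P$ acts on $H$, and its norm $\|P\|$ on $H$ is its second singular value. Throughout,

$$\kappa=1-1/d.$$

Put $\phi_i=q\mathbf 1_{\{i\}}-1$. Then $f\cdot\phi_i=f(i)$ for $f\in H$, and $|\phi_i|^2=q-1$. For $f,g\in H$ define

$$T_fg=fg-f\cdot g,\qquad C_f=I+T_f-f\otimes f .$$

The form $h\cdot T_fg=\langle fgh\rangle$ is symmetric in $f,g,h$. For symmetric operators $S,R$, define the symmetric operator $\mathcal T(S,R)$ by

$$h\cdot\mathcal T(S,R)h=\operatorname{tr}(T_hST_hR).$$

It is bilinear, and $\mathcal T(f\otimes f,g\otimes g)=T_fg\otimes T_fg$. Set

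$$B(S)=\tfrac12\mathcal T(S,S)-S^2,\qquad K(S,R)=\operatorname{tr}\mathcal T(S,R)-2\operatorname{tr}(SR),$$

so that $K(S,S)=2\operatorname{tr}B(S)$. The traceless part of $S$ is denoted by $S^0$.

We use the orthonormal bases

$$
\begin{aligned}
q=4:&\quad e_1=\sqrt2\,(1,-1,0,0),\quad e_2=(1,1,-1,-1),\quad e_3=\sqrt2\,(0,0,1,-1),\\
q=3:&\quad e_1=\sqrt{3/2}\,(1,-1,0),\quad e_2=(1,1,-2)/\sqrt2 .
\end{aligned}
$$

Let $V=\operatorname{span}(e_1,e_2)$. Operators on $V$ are extended by zero to $H$ when necessary. For $f,g\in V$ we have $T_fg\in V$, and in coordinates

$$
T_fg=\begin{cases}(f_1g_2+f_2g_1,\ f_1g_1),&q=4,\\ 2^{-1/2}(f_1g_2+f_2g_1,\ f_1g_1-f_2g_2),&q=3.\end{cases}\tag{2.1}
$$

The channel (1.1) preserves $V$. It satisfies $Pe_3=\lambda_3e_3$ if $q=4$, and

$$\sqrt d\,P|_V=\begin{pmatrix}\sqrt d\,\lambda_1&\varepsilon\\0&\sqrt d\,\lambda_2\end{pmatrix}.\tag{2.2}$$

### 2.2. Preliminary analyses

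**Lemma 2.1.** *Let $S$ be a symmetric operator on $H$.*

*(a) If $q=3$, then $K(S,S)\le-\frac12(\operatorname{tr}S)^2$.*

*(b) If $q=4$, then $K(S,S)=K(S^0,S)\le-\|S^0\|_2^2$.*

*(c) If $R\succeq0$ is a nonzero operator on $V$, then $B(R)$ is an operator on $V$ and $\operatorname{tr}B(R)<0$.*

*(d) For $w\in H$, we have $\operatorname{tr}T_w^2=(q-2)|w|^2$ and*
$$\operatorname{tr}C_w^2=q-1+(q-4)|w|^2-2\langle w^3\rangle+|w|^4 .$$

*Proof.* (a) By (2.1), $|T_fg|^2=\frac12|f|^2|g|^2$. Hence $\operatorname{tr}\mathcal T(S,S)=\frac12(\operatorname{tr}S)^2$. Also $2\operatorname{tr}S^2\ge(\operatorname{tr}S)^2$.

(b) Work in the basis of the three nontrivial characters of $\mathbb Z_2^2$. There $|T_fg|^2=\sum_{i<j}(f_ig_j+f_jg_i)^2$, so by bilinearity

$$K(S,R)=\sum_{i\ne j}(S_{ii}R_{jj}+S_{ij}R_{ij})-2\sum_{i,j}S_{ij}R_{ij}=-3\sum_iS^0_{ii}R^0_{ii}-\sum_{i\ne j}S^0_{ij}R^0_{ij}.$$

(c) The first claim follows from (2.1). The second follows from (a) and (b), since for $q=4$ the operator $R$ is not a multiple of the identity of $H$.

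(d) We have $\sum_ke_k(i)^2=|\phi_i|^2=q-1$ for every $i$. Therefore $\operatorname{tr}T_w=\sum_k\langle we_k^2\rangle=0$ and $\operatorname{tr}T_w^2=\sum_k\langle w^2e_k^2\rangle-|w|^2=(q-2)|w|^2$. Now expand $C_w^2$. ∎

### 2.3. An equivalent condition for non-reconstruction

Let $m_n=\mathbf E[\phi_{\sigma_\rho}\mid\sigma(n)]$. It takes values in $\Delta=\{w\in H:1+w\ge0\}$, and $1+m_n(i)$ is the density of $\sigma^i(n)$ with respect to $\sigma(n)$. By the Markov property, $(m_n)$ is a bounded reverse martingale. Let $m$ be its limit, and put

$$Q=\mathbf E[m\otimes m],\qquad x=\operatorname{tr}Q,\qquad S=d\,PQP^*.\tag{2.3}$$

**Lemma 2.2.** *The channel is non-reconstructible if and only if $x=0$. Moreover, if $d$ is fixed and $P$ tends to a non-reconstructible channel with positive entries, then $x\to0$.*

*Proof.* The first claim follows from $d_{TV}(\sigma^i(n),\sigma^j(n))=\frac12\mathbf E|m_n(i)-m_n(j)|$. For the second, $x=\inf_n\mathbf E|m_n|^2$, and each $\mathbf E|m_n|^2$ is continuous on channels with positive entries. ∎

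## 3. Recursive formulas

### 3.1. Distributional recursion

Suppose that all $P_{ij}\ge\beta>0$, and let $a$ have the law of $Pm$. Then $a$ is centered and lies in $\Delta_\beta=\{f\in H:1+f\ge\beta\}$. For $w\in\Delta$ we have $1+w\cdot a=\langle(1+w)(1+a)\rangle\ge\beta$. Define

$$w\star a=\frac{(1+w)(1+a)}{1+w\cdot a}-1=\frac{w+a+T_wa}{1+w\cdot a}=w+\frac{C_wa}{1+w\cdot a}.\tag{3.1}$$

Let $\mu_0$ be the point mass at 0. Define centered probability measures $\mu_k$ on $\Delta$ by

$$\mathbf E_{k+1}F(w)=\mathbf E_k\big[(1+w\cdot a)F(w\star a)\big],\tag{3.2}$$

where, under $\mathbf E_k$, the vector $w$ has law $\mu_k$ and is independent of $a$.

At finite depth, with $Pm_n$ in place of $Pm$, equation (3.2) is Bayes' rule for adding the observations below one more child. After $d$ steps it gives the law of $m_{n+1}$. Letting $n\to\infty$ with $F$ continuous shows that $\mu_d$ is the law of $m$.

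Put

$$X_k=\mathbf E_k|w|^2,\qquad Y_k=\|\mathbf E_kw^{\otimes3}\|_2+\mathbf E_k|w|^4,$$

and define $X_a,Y_a$ likewise for $a$.

Let $F$ be a polynomial, possibly tensor-valued, with $F(0)=0$. Consider the part of bidegree $(2,2)$ in the Taylor series of $(1+w\cdot a)F(w\star a)$ at the origin. Its expectation, for independent vectors with second moment operators $R$ and $R'$, is a bilinear function $\Psi_F(R,R')$. By (3.1), these parts are as follows.

| $F(w)$ | part of bidegree $(2,2)$ |
|---|---|
| $w\otimes w$ | $T_wa\otimes T_wa-(w\cdot a)(w\otimes a+a\otimes w)$ |
| $\langle w^3\rangle$ | $6\lvert T_wa\rvert^2$ |
| $\lvert w\rvert^4$ | $2\lvert w\rvert^2\lvert a\rvert^2+4(w\cdot a)^2$ |

**Lemma 3.1.** *Let $Q_k=\mathbf E_k[w\otimes w]$. With constants depending only on $\beta$ and $F$,*

$$\mathbf E_{k+1}F-\mathbf E_kF=\mathbf EF(a)+\Psi_F(Q_k,S/d)+O(X_kY_a+Y_kX_a).\tag{3.3}$$

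*In particular, the left side equals $\mathbf EF(a)+O(X_kX_a)$.*

*Proof.* Let $h$ be smooth with $h(0)=0$, and let $h_2$ be its quadratic Taylor term. Since $w$ is centered, Taylor's theorem gives

$$\mathbf E_kh=O(\|h\|_{C^2}X_k),\qquad \mathbf E_kh=\mathbf E_kh_2+O(\|h\|_{C^4}Y_k).\tag{3.4}$$

The same bounds hold for $a$.

The function $r(w,a)=(1+w\cdot a)F(w\star a)-F(w)-F(a)$ is smooth on $\Delta\times\Delta_\beta$. It vanishes when $w=0$ or $a=0$. Applying the first bound to its derivatives in $w$, we see that $w\mapsto\mathbf E_ar(w,a)$ has $C^4$ norm $O(X_a)$. So replacing $r$ by its quadratic part $r_2$ in $w$ costs $O(X_aY_k)$.

Next, $a\mapsto\mathbf E_wr_2(w,a)$ has $C^4$ norm $O(X_k)$. Replacing it by its quadratic part in $a$ costs $O(X_kY_a)$. This proves (3.3). The last claim follows because $Y_k=O(X_k)$ and $Y_a=O(X_a)$. ∎

### 3.2. Recursion for a quadratic estimator

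Suppose that $P$ preserves $V$ and that $L=P|_V$ is invertible. In this subsection all operators act on $V$. Let $\psi_i$ be the projection of $\phi_i$ onto $V$. Testing against elements of $V$, and using that $T_fg\in V$ for $f,g\in V$, gives

$$\sum_jP_{ij}\psi_j=L^*\psi_i,\qquad \psi_i\otimes\psi_i=I+T_{\psi_i},\qquad\sum_i\psi_i=0.\tag{3.5}$$

Fix a linear map $f\mapsto G_f$ from $V$ to the symmetric operators on $V$. We define statistics $\xi_v\in V$, starting with $\xi_v=\psi_{\sigma_v}$ on the observed level. If $v$ has children $u_1,\dots,u_d$, put

$$\zeta_j=(L^*)^{-1}\xi_{u_j},\qquad\bar\zeta=\frac1d\sum_j\zeta_j,\qquad U=\frac1{d(d-1)}\sum_{j\ne k}\zeta_j\otimes\zeta_k,$$

and define $\xi_v$ by

$$f\cdot\xi_v=f\cdot\bar\zeta+\operatorname{tr}\big(G_f(U-I-T_{\bar\zeta})\big),\qquad f\in V.$$

Let $\Sigma_n(i)$ be the covariance of $\xi_v$ given $\sigma_v=i$, when $v$ is $n$ levels above the observed level. Let $D_i$ be the covariance of $\psi_{\sigma_{u_1}}$ given $\sigma_v=i$. Define $M_i$ by

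$$f\cdot M_ig=f\cdot g+2\psi_i\cdot G_fg-\operatorname{tr}(G_fT_g).$$

**Lemma 3.2.** *We have $\mathbf E[\xi_v\mid\sigma_v=i]=\psi_i$, $\Sigma_0=0$, and $\Sigma_{n+1}=\mathcal F(\Sigma_n)$, where*

$$
\begin{aligned}
f\cdot\mathcal F(\Sigma)(i)f&=f\cdot M_i\Gamma_iM_i^*f+\frac2\kappa\operatorname{tr}(G_f\Gamma_iG_f\Gamma_i),\\
\Gamma_i&=\frac1d(L^*)^{-1}\Big(\sum_jP_{ij}\Sigma(j)+D_i\Big)L^{-1}.
\end{aligned}\tag{3.6}
$$

*The map $\mathcal F$ preserves the order $\preceq$ on positive semidefinite families. If $(\Sigma_n)$ is bounded, then $P$ is reconstructible.*

*Proof.* Condition on $\sigma_v=i$. By induction and (3.5), the vectors $\delta_j=\zeta_j-\psi_i$ are i.i.d. and centered, with covariance $d\,\Gamma_i$. Let $\bar\delta$ be their average, and let $W=\frac1{d(d-1)}\sum_{j\ne k}\delta_j\otimes\delta_k$. By (3.5),

$$U-I-T_{\bar\zeta}=\psi_i\otimes\bar\delta+\bar\delta\otimes\psi_i-T_{\bar\delta}+W .$$

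Hence

$$f\cdot(\xi_v-\psi_i)=f\cdot M_i\bar\delta+\operatorname{tr}(G_fW).\tag{3.7}$$

The variables $\delta_j\cdot G_f\delta_k$, for $j<k$, are centered. They are uncorrelated with each other and with $\bar\delta$, and each has variance $d^2\operatorname{tr}(G_f\Gamma_iG_f\Gamma_i)$. This gives unbiasedness and (3.6). Monotonicity holds because $\operatorname{tr}(G\Gamma G\Gamma')\ge0$ for $\Gamma,\Gamma'\succeq0$.

Finally, let $h=e_1\cdot\xi_\rho$, a function of $\sigma(n)$. By Cauchy–Schwarz,

$$(e_1(1)-e_1(2))^2\le2\,d_{TV}(\sigma^1(n),\sigma^2(n))\,\big(\mathbf E[h^2\mid\sigma_\rho=1]+\mathbf E[h^2\mid\sigma_\rho=2]\big).$$

This proves the last claim. ∎

## 4. Concentration analysis

In Lemmas 4.1 and 4.2 we assume that

$$P_{ij}\ge\beta>0\ \text{ for all }i,j,\qquad d\|P\|^2\le1.1.\tag{4.1}$$

Constants depend on $\beta$ and on the polynomial $F$, but not on $d$.

**Lemma 4.1.** *For $k\le d$ we have $X_k=O(x)$, $Y_k=O(x^2)$, $Y_a=O(d^{-3/2}x^2)$ and $Q_k=\frac kdS+O(x^2)$. Moreover,*

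$$\mathbf E_kF=k\,\mathbf EF(a)+\binom k2d^{-2}\Psi_F(S,S)+O(x^3).\tag{4.2}$$

*In particular,*

$$Q=S+\kappa B(S)+O(x^3).\tag{4.3}$$

*Proof.* We have $X_a\le1.1x/d$ and $x\le3$. Lemma 3.1 gives $X_{k+1}\le(1+CX_a)X_k+X_a$, so $X_k=O(x)$. Summing the last claim of that lemma gives

$$\mathbf E_kF=k\,\mathbf EF(a)+O(x^2).$$

This yields the estimate for $Q_k$, and also $Y_k\le dY_a+Cx^2$.

Since $\mu_d$ is the law of $m$,

$$dY_a\le d\|P\|^3Y_d\le1.1^{3/2}d^{-1/2}Y_d\le0.9\,Y_d .$$

Hence $Y_d=O(x^2)$, and the bounds on $Y_a$ and $Y_k$ follow.

The error in (3.3) is now $O(x^3/d)$. So is the cost of replacing $Q_k$ by $kS/d$ there. Summing gives (4.2). For $F=w\otimes w$, the table gives $\Psi_F(S,S)=2B(S)$, which proves (4.3). ∎

**Lemma 4.2.** *We have*

$$x\le\operatorname{tr}S-\tfrac18x^2+Cx^3\quad(q=3),\qquad x\le\operatorname{tr}S-\tfrac7{27}x^3+C(d^{-1/2}+x)x^3\quad(q=4).$$

*Proof.* By (4.3), $\operatorname{tr}S=x+O(x^2)$. For $q=3$, take the trace in (4.3) and use Lemma 2.1(a) and $\kappa\ge\frac12$.

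Let $q=4$. Put $s=\frac13\operatorname{tr}S$, $\omega=\|S^0\|_2$ and $F_0(w)=|w|^4-2\langle w^3\rangle$. Use the last form of (3.1) in (3.2). Terms linear in $a$ have mean zero, so with $u=w\cdot a$,

$$X_{k+1}-X_k=\mathbf E_k\frac{|C_wa|^2}{1+u}=\mathbf E_k|C_wa|^2-\mathbf E_k\,u|C_wa|^2+\mathbf E_k\frac{u^2|C_wa|^2}{1+u}.$$

The last term is $O(X_kY_a)$. So is the middle term, by (3.4): it is a cubic form in $a$ whose coefficients are polynomials in $w$ vanishing at 0. The first term equals $d^{-1}\mathbf E_k\operatorname{tr}(SC_w^2)$.

By Lemma 2.1(d),

$$\operatorname{tr}(SC_w^2)=3s+sF_0(w)+\operatorname{tr}(S^0C_w^2).$$

The polynomial $\operatorname{tr}(S^0C_w^2)$ vanishes at 0, has coefficients $O(\omega)$, and has quadratic part $K(S^0,w\otimes w)$. By (3.4) and Lemmas 4.1 and 2.1(b),

$$\mathbf E_k\operatorname{tr}(S^0C_w^2)=\frac kdK(S^0,S)+O(\omega x^2)\le-\frac kd\omega^2+O(\omega x^2).$$

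The table and Lemma 2.1(d) give $\Psi_{F_0}(I,I)=2\cdot9+4\cdot3-12\cdot6=-42$. Thus (4.2) gives

$$\mathbf E_kF_0=-42\binom k2d^{-2}s^2+O(d^{-1/2}x^2+\omega x+x^3).$$

Summing the increments over $0\le k<d$, we obtain

$$x\le\operatorname{tr}S-\frac\kappa2\omega^2-42\binom d3d^{-3}s^3+C(\omega x^2+d^{-1/2}x^3+x^4).$$

To finish, use $C\omega x^2\le\frac14\omega^2+C^2x^4$, together with $42\binom d3d^{-3}=7+O(1/d)$ and $s=x/3+O(x^2)$. ∎

The next lemma is the Gaussian inequality behind [14, 10]. We give a short proof through the symmetrized relative entropy, a quantity used for reconstruction in [3].

**Lemma 4.3.** *Let $\sigma$ be uniform, and let $\mathcal B$ be an independent standard Brownian motion in $H$. Put $Z_s=s\phi_\sigma+\mathcal B_s$ and $w_s=\mathbf E[\phi_\sigma\mid Z_s]$. Then $\mathbf E[w_s\otimes w_s]\prec sI$ for every $s>0$.*

*Proof.* By permutation symmetry, $\mathbf E[w_s\otimes w_s]$ is a multiple of $I$. So it suffices to show that $D(s)=\mathbf E|w_s|^2-(q-1)s$ is negative.

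We have $1+w_s=e^{Z_s}/\langle e^{Z_s}\rangle$, and the posterior covariance of $\phi_\sigma$ is $C_{w_s}$. The filtering equation [15] reads $dw_s=C_{w_s}d\mathcal B'_s$, where $\mathcal B'$ is a standard Brownian motion. By Lemma 2.1(d) and $q\le4$,

$$D'(s)\le-2\mathbf E\langle w_s^3\rangle+\mathbf E|w_s|^4 .$$

On the other hand,

$$\mathbf E\langle w_s\log(1+w_s)\rangle=\mathbf E[w_s\cdot Z_s]=\mathbf E[\phi_\sigma\cdot Z_s]=(q-1)s .$$

For $w$ in the interior of $\Delta$, we have

$$w\log(1+w)=w^2-\frac{w^3}2+\int_0^1\frac{r^2w^4}{1+rw}\,dr,\qquad\Big\langle\frac{w^4}{1+rw}\Big\rangle\ge\frac{\langle w^2\rangle^2}{\langle1+rw\rangle}=|w|^4,$$

where the inequality is Cauchy–Schwarz. Hence $D\le\frac12\mathbf E\langle w_s^3\rangle-\frac13\mathbf E|w_s|^4$.

Combining the two bounds gives $D'+4D\le-\frac13\mathbf E|w_s|^4<0$ for $s>0$. Since $D(0)=0$, it follows that $D(s)<0$. ∎

**Lemma 4.4.** *Along any sequence of degrees $d\to\infty$ and channels with $d\|P\|^2\le1$, condition (4.1) eventually holds with $\beta=1/8$, and $x\to0$.*

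*Proof.* We have $qP_{ij}=1+\phi_i\cdot P\phi_j\ge1-3/\sqrt d$, which gives (4.1). Pass to a subsequence on which $Q\to Q_\infty$ and $S\to S_\infty$. Then $s:=\|S_\infty\|\le\|Q_\infty\|$. We must show that $Q_\infty=0$.

Let $\eta=\prod_{j=1}^d(1+a_j)$, where the $a_j$ are i.i.d. copies of $a$. Iterating (3.2) gives

$$Q=\mathbf E\big[\langle\eta\rangle\,(\eta/\langle\eta\rangle-1)^{\otimes2}\big].$$

Since $|a_j(i)|\le3/\sqrt d$, we have:

- $\sum_ja_j$ converges in law to $\mathcal N\sim N(0,S_\infty)$;
- $\sum_ja_j(i)^2\to\phi_i\cdot S_\infty\phi_i$ in probability;
- $\sum_j|a_j(i)|^3\to0$.

So $\eta$ converges in law to the vector with coordinates $\exp(\phi_i\cdot\mathcal N-\frac12\phi_i\cdot S_\infty\phi_i)$. These are the densities of $N(S_\infty\phi_i,S_\infty)$ with respect to $N(0,S_\infty)$. The bound $\mathbf E\eta(i)^2\le e^9$ gives uniform integrability. Therefore $Q_\infty$ is the covariance of $\mathbf E[\phi_\sigma\mid S_\infty\phi_\sigma+\mathcal N]$, with $\sigma$ uniform and independent of $\mathcal N$.

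Suppose that $s>0$. This observation can be simulated by adding independent $N(0,S_\infty-S_\infty^2/s)$ noise to $s^{-1}S_\infty Z_s$. By conditional Jensen and Lemma 4.3,

$$Q_\infty\preceq\mathbf E[w_s\otimes w_s]\prec sI,$$

contradicting $s\le\|Q_\infty\|$. So $s=0$, the observation is trivial, and $Q_\infty=0$. ∎

## 5. Proof of the Main Theorem

### 5.1. Proof of part (c)

If (c) fails, there is a sequence with $d\to\infty$, $d\|P\|^2\le1$ and $x>0$. By Lemma 4.4, $x\to0$ and Lemma 4.2 applies with uniform constants. So eventually $x<\operatorname{tr}S$. But $\operatorname{tr}S\le d\|P\|^2x\le x$, a contradiction.

For symmetric channels $\|P\|=|\lambda|$, and the Kesten–Stigum bound gives the converse. ∎

### 5.2. Proof of part (a)

Let $\varrho\in(0,\frac12)$ be a small absolute constant, to be chosen. Put $c=\varrho^2$ and $\theta=\varrho\min\{1,\varepsilon\}$. The hypothesis then reads $|\sqrt d\lambda_k-1|\le\varrho\theta$. All other constants in this proof are absolute and independent of $\varrho$.

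Let $b=\langle e_1^2e_2\rangle\in\{1,2^{-1/2}\}$. In Section 3.2 take

$$G_f=(f\cdot\ell)\,e_1\otimes e_1,\qquad\ell=b^{-1}(-\theta^2/\varepsilon,\ \theta).$$

By (2.1), $M_ig=g+(2e_1(i)g_1-bg_2)\ell$. Equation (3.7) becomes

$$\xi_v-\psi_i=M_i\bar\delta+W_{11}\ell .$$

Let $\Lambda=\operatorname{diag}(1,\theta/\varepsilon)$. Since $\theta/\varepsilon\le\varrho$, we have $\Lambda\ell=b^{-1}(\theta^2/\varepsilon)(-1,1)=O(\varrho\theta)$. Using (2.2), we find

$$\Lambda M_i\Lambda^{-1}=I+\theta\begin{pmatrix}0&1\\0&-1\end{pmatrix}+O(\varrho\theta),\qquad\Lambda(\sqrt dL^*)^{-1}\Lambda^{-1}=I+\theta\begin{pmatrix}0&0\\-1&0\end{pmatrix}+O(\varrho\theta).$$

As $\theta\le\varrho$, their product is

$$N_i=I+\theta\Omega+O(\varrho\theta),\qquad\Omega=\begin{pmatrix}0&1\\-1&-1\end{pmatrix}.$$

Consider the Hilbert norm given by $|g|_*^2=g_1^2+g_1g_2+g_2^2$. Direct expansion gives $|(I+\theta\Omega)g|_*^2=(1-\theta+\theta^2)|g|_*^2$. So, for small $\varrho$,

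$$|N_ig|_*^2\le(1-\theta/2)|g|_*^2 .$$

Since $\|\Lambda\|\le1$ and $|\psi_j|^2\le3$, there is an absolute $C_0\ge1$ bounding $\mathbf E[\,|\Lambda(\psi_{\sigma_{u_1}}-L^*\psi_i)|_*^2\mid\sigma_v=i]$. For $v$ at height $n$ above the observed level, put

$$\nu_n=C_0+\max_i\mathbf E\big[\,|\Lambda(\xi_v-\psi_i)|_*^2\mid\sigma_v=i\big].$$

Now take $v$ at height $n+1$ and condition on $\sigma_v=i$. The vectors $\gamma_j=\Lambda L^*\delta_j=\Lambda(\xi_{u_j}-L^*\psi_i)$ are i.i.d. and centered, with $\mathbf E|\gamma_j|_*^2\le\nu_n$. Moreover,

$$\Lambda M_i\bar\delta=d^{-1/2}\sum_jN_i\gamma_j .$$

The first coordinate of $\gamma_j$ is $\lambda_1\delta_{j,1}$, and $d\lambda_1^2\ge\frac12$. Hence

$$\mathbf EW_{11}^2=\frac2{d(d-1)}\big(\mathbf E\delta_{1,1}^2\big)^2=O(\nu_n^2).$$

Since $W$ and $\bar\delta$ are uncorrelated, we obtain

$$\nu_{n+1}\le C_0+(1-\theta/2)\nu_n+C_1\varrho^2\theta^2\nu_n^2,\qquad\nu_0=C_0 .$$

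Choose $\varrho$ so that also $16C_0C_1\varrho^2\le1$. Then $\nu_n\le4C_0/\theta$ for all $n$, by induction. Lemma 3.2 gives reconstruction. ∎

### 5.3. Proof of part (b)

We first treat a general perturbation direction.

**Theorem 5.1.** *Fix $d\ge2$ and an operator $A$ on $V$ whose eigenvalues have negative real parts. Let $P_\varepsilon$ be doubly stochastic channels preserving $V$, with*

$$\sqrt d\,P_\varepsilon|_V=I+\varepsilon A+o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0.$$

*If $q=4$, assume that $P_\varepsilon e_3=\lambda_3e_3$ for a fixed $\lambda_3$ with $d\lambda_3^2<1$. For symmetric operators $R$ on $V$, put*

$$\mathcal R_A(R)=AR+RA^*+B(R).$$

*(i) If $\mathcal R_A(R)\succ0$ for some $R\succ0$, then $P_\varepsilon$ is reconstructible for all small $\varepsilon>0$.*

*(ii) If $\mathcal R_A(R)=0$ has no solution $R\succ0$, then $P_\varepsilon$ is non-reconstructible for all small $\varepsilon>0$.*

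*Proof.* Let $P_0=\lim P_\varepsilon$. For $q=3$, this is the Potts channel with eigenvalue $d^{-1/2}$. For $q=4$, it is that Potts channel followed by the transposition $(3\,4)$ with probability $(1-\sqrt d\lambda_3)/2$. In both cases its entries are positive.

The Potts channel commutes with permutations. So the $P_0$ broadcast can be obtained from a Potts broadcast by marking edges independently and applying the transposition to each spin once per marked edge above it. By Theorem 1.2, $P_0$ is non-reconstructible. For $d\ge d_0$ this also follows from part (c).

**(i)** For $f\in V$, write $g=R^{-1}f$. In Section 3.2 take $G_f=\frac\varepsilon2RT_gR$. We look for a supersolution of (3.6) of the form

$$\bar\Sigma(i)=\frac\kappa\varepsilon R^{-1}+\Xi(i),$$

where the symmetric operators $\Xi(i)$ do not depend on $\varepsilon$.

Write $(P_0\Xi)(i)=\sum_j(P_0)_{ij}\Xi(j)$, and let $D_i$ take its value at $P_0$. For $\Sigma=\bar\Sigma$, we have $M_i=I+O(\varepsilon)$ and

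$$\Gamma_i=\frac\kappa\varepsilon R^{-1}-\kappa(A^*R^{-1}+R^{-1}A)+(P_0\Xi)(i)+D_i+o(1).$$

Therefore, uniformly over unit vectors $f$,

$$
\begin{aligned}
f\cdot M_i\Gamma_iM_i^*f&=f\cdot\Gamma_if+\frac{2\kappa}\varepsilon f\cdot(M_i-I)g+o(1)\\
&=f\cdot\Gamma_if+2\kappa\,\psi_i\cdot RT_gf-\kappa\operatorname{tr}(T_gRT_gR)+o(1),\\
\frac2\kappa\operatorname{tr}(G_f\Gamma_iG_f\Gamma_i)&=\frac\kappa2\operatorname{tr}(T_gRT_gR)+o(1).
\end{aligned}
$$

Adding these gives

$$\mathcal F(\bar\Sigma)(i)=\frac\kappa\varepsilon R^{-1}+(P_0\Xi)(i)+J(i)+o(1),$$

where $J(i)$ does not depend on $\Xi$ and is given by

$$f\cdot J(i)f=-2\kappa\,g\cdot ARg+f\cdot D_if+2\kappa\,\psi_i\cdot RT_gf-\frac\kappa2\,g\cdot\mathcal T(R,R)g .$$

By (3.5), the average of $\psi_i$ over $i$ is 0, and the average of $D_i$ is $I-d^{-1}I=\kappa I$. Since $|f|^2=g\cdot R^2g$, the average $\bar J$ of the $J(i)$ satisfies

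$$f\cdot\bar Jf=-\kappa\,g\cdot\mathcal R_A(R)g .$$

Thus $\bar J\prec0$.

Because $I-P_0$ is invertible on $H$, we can solve $\Xi-P_0\Xi=J-\bar J$ entry by entry. With this choice,

$$\mathcal F(\bar\Sigma)(i)=\bar\Sigma(i)+\bar J+o(1).$$

For small $\varepsilon$ we therefore have $\bar\Sigma\succeq0$ and $\mathcal F(\bar\Sigma)\preceq\bar\Sigma$. By Lemma 3.2, $\Sigma_n\preceq\bar\Sigma$ for all $n$, and $P_\varepsilon$ is reconstructible.

**(ii)** Suppose that $x>0$ along a sequence $\varepsilon\to0$. By Lemma 2.2, $x\to0$. Condition (4.1) eventually holds with a fixed $\beta$, so (4.3) applies.

If $q=4$, then $P_\varepsilon^*e_3=\lambda_3e_3$. Applying (4.3) to $e_3$ gives $(I-d\lambda_3P_\varepsilon)Qe_3=O(x^2)$. Since $d|\lambda_3|\|P_\varepsilon\|\to\sqrt d|\lambda_3|<1$, we get $Qe_3=O(x^2)$.

For either $q$, we may therefore pass to a subsequence on which $Q/x$ and $S/x$ tend to an operator $R_0\succeq0$ on $V$ of trace 1. We may also assume that

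$$\frac{(\varepsilon,\ \kappa x)}{\varepsilon+\kappa x}\to(c_1,c_2).$$

The compression of $S-Q$ to $V$ equals $\varepsilon x(AR_0+R_0A^*)+o(\varepsilon x)$. Compress (4.3) to $V$, divide by $x(\varepsilon+\kappa x)$, and pass to the limit. This gives

$$c_1(AR_0+R_0A^*)+c_2B(R_0)=0 .$$

Lemma 2.1(c) excludes $c_1=0$. If $c_2=0$, then $e^{rA}R_0e^{rA^*}=R_0$ for all $r$, which is impossible since $e^{rA}\to0$ as $r\to\infty$. So $R=(c_2/c_1)R_0$ is a nonzero positive semidefinite solution of $\mathcal R_A(R)=0$.

It remains to exclude $R=f\otimes f$. In that case let $h\in V$ be a unit vector orthogonal to $f$. Then

$$0=\mathcal R_A(R)h=(Af\cdot h)f+\tfrac12(T_ff\cdot h)\,T_ff .$$

Taking the inner product with $h$ gives $T_ff\cdot h=0$, and hence $Af\cdot h=0$. So $f$ is an eigenvector of $A$, with a negative eigenvalue. By Lemma 2.1(c),

$$\operatorname{tr}\mathcal R_A(R)=2f\cdot Af+\operatorname{tr}B(R)<0,$$

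which is impossible. Thus $R\succ0$, contrary to the hypothesis of (ii). ∎

We now deduce part (b). By (2.2), Theorem 5.1 applies with

$$A_\tau=\begin{pmatrix}-\tau/2&1\\0&-\tau/2\end{pmatrix}.$$

Define

$$\tau_q=\sup\{\tau>0:\ \mathcal R_{A_\tau}(R)=0\text{ for some }R\succ0\}.\tag{5.1}$$

This definition involves neither $d$ nor $\lambda_3$. The set in (5.1) contains $(0,c]$, by part (a) and Theorem 5.1(ii) applied with any $d\ge d_0$. For $\tau$ in this set, taking the trace gives

$$\tau\operatorname{tr}R=2R_{12}+\operatorname{tr}B(R)\le\operatorname{tr}R .$$

Hence $0<\tau_q\le1$.

If $\tau>\tau_q$, Theorem 5.1(ii) gives non-reconstruction. If $\tau<\tau_q$, take a solution $R\succ0$ for some $\tau'>\tau$. Then $\mathcal R_{A_\tau}(R)=(\tau'-\tau)R\succ0$, and Theorem 5.1(i) gives reconstruction.

Finally, we compute $\tau_4$. For $R=\begin{pmatrix}\alpha&y\\y&z\end{pmatrix}$, formula (2.1) gives

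$$B(R)=\begin{pmatrix}\alpha(z-\alpha)&-yz\\-yz&\frac12\alpha^2-y^2-z^2\end{pmatrix}.$$

So $\mathcal R_{A_\tau}(R)=0$ reads

$$2y=\alpha(\tau+\alpha-z),\qquad z=y(\tau+z),\qquad\alpha^2=2y^2+2z(\tau+z).\tag{5.2}$$

Suppose that $\tau>0$ and $R\succ0$. Put $r=\tau+z$ and $k=\alpha/r>0$. The middle equation gives $0<y<1$, $z=yr$ and $\tau=(1-y)r$. The other two become

$$r^2k(k+1-2y)=2y,\qquad r^2(k^2-2y)=2y^2 .$$

Eliminating $r$ shows that $k=k(y)$ is the unique positive root of

$$(1-y)k^2-y(1-2y)k-2y=0 .$$

Conversely, let $0<y<1$. This quadratic is negative at $k=\sqrt{2y}$ and equals 1 at $k=1+2y$. So $\sqrt{2y}<k(y)<1+2y$. The lower bound lets us define $r>0$ by $r^2(k^2-2y)=2y^2$, which yields a solution of (5.2). The upper bound gives $kr^2>y$, that is, $\alpha z>y^2$. Hence this solution is positive definite, and

$$\tau_4=\sup_{0<y<1}\frac{\sqrt2\,y(1-y)}{\sqrt{k(y)^2-2y}}.\tag{5.3}$$

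Numerically, the supremum is about $0.492$, attained near $y=0.14$. This completes the proof of the Main Theorem. ∎
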